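\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\lm}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\dl}{\delta}
\newcommand{\eps}{\epsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\cA}{{\cal A}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cS}{{\cal S}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\arcosh}{\operatorname{arcosh}}

\title{Multicritical Random Matrix Ensembles and the Largest
Eigenvalues of Free L\'evy Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every $\beta>0$, $a>0$ and $0<q<1$ we construct a point process
$J_{\beta,a,q}$. We consider $\beta$-ensembles whose equilibrium
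measure obeys a doubling and a H\"older bound, with no smoothness
required of the potential. Such an ensemble has microscopic limit
$J_{\beta,a,q}$ at an interior point if and only if the integrated
density varies regularly there with exponent $a$, a fraction $q$ of the
mass lying to the right. The reciprocal points describe the largest
eigenvalues of the corresponding heavy-tailed ensembles, including
free L\'evy matrices that are not totally skewed. In particular we
prove a conjecture of Janik: for $0<\al<1$, inversion carries the
microscopic limit of his ensemble with density $|x|^\al$ to the extreme
eigenvalue process of symmetric free L\'evy matrices of index $1+\al$.
\end{abstract}

\section{Introduction}

Much of the predictive power of random matrix theory rests on one
principle: the symmetry class and the local shape of the eigenvalue
density should determine the statistics of neighbouring eigenvalues.
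The principle is well established in the bulk of the spectrum and at a
regular edge. Far less is known where the density follows a power law
with an arbitrary real exponent.

Two families of models of this kind appeared at about the same time.
The free L\'evy matrices of \cite{LEVY} are invariant ensembles whose
limiting spectral measure is a free stable law, with tails
$|\lm|^{-1-a}$. The multicritical ensembles of Janik \cite{JANIK} have
compact support and a density that vanishes at the origin like
$|\lm|^\al$, $0<\al<1$. Janik gave numerical evidence that his models
have a microscopic limit and asked for a proof of its universality. He
also conjectured that this limit, when sent to infinity, describes the
large eigenvalues of L\'evy matrices.

In this paper we prove existence, universality and the conjectured
correspondence, for every Dyson index $\beta>0$. The outcome is an
extreme value theory for heavy-tailed invariant ensembles with two
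tails of comparable weight. Within the regularity class described
below, the domains of attraction are given by regular variation, just as
for independent random variables. The limits are very different.
Heavy-tailed matrices with independent entries have Poisson extremes
\cite{SOSH,ABP}, whereas the counting functions of our processes stay
within a squared logarithm of a deterministic power law.

We do not compute correlation functions. We show directly that two
ensembles with the same local density have the same local statistics,
by exchanging eigenvalues between them.

Section 2 recalls what is known and states the results. In section 3 we
estimate the number of eigenvalues in an interval. Section 4 contains
the comparison of two ensembles and the proof of universality. In
section 5 we apply it to L\'evy matrices and to Janik's potential.
Section 6 is a discussion.

\section{Old and new scaling regimes}

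We study the eigenvalue distribution
\begin{equation}
\label{e.ens}
\frac1Z\prod_{i<j}|\lm_i-\lm_j|^\beta
\prod_{i=1}^N e^{-\frac\beta2(N+\kappa)V(\lm_i)}\,d\lm_i ,
\end{equation}
where $\beta>0$ and $\kappa\in\R$ are fixed and $Z$ is assumed finite
for large $N$. The hermitian matrix model with weight
$e^{-N\,{\rm tr}\,V}$ is the case $\beta=2$, $\kappa=0$.

For smooth potentials the limit at a regular bulk point is the process
${\rm Sine}_\beta$ of \cite{VV,KS}. Universality theorems for it are
proved in \cite{BEY,SHCH,BFG,LSY}. Recent work characterizes it by its
equilibrium equations \cite{ASS} and, together with the Hua--Pickrell
and Airy processes, by its loop equations \cite{LOOP}.

At interior points where the density vanishes or diverges, the closest
results concern $\beta=2$. A quadratic zero gives the Painlev\'e II
kernel \cite{BI,CK}. The Freud potential $|\lm|^p$, $p<1$, gives a
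process depending on $p$ \cite{KM,CKM}. Models close to Janik's were
introduced independently in \cite{AV}. Regular variation also governs
the limits of Christoffel--Darboux kernels in \cite{ELW}, but there it is
imposed on a fixed orthogonality measure and not on the equilibrium
measure. On the heavy-tailed side, the Cauchy ensemble is solvable
because it is an image of the circular one, see \cite{BO}.

\subsubsection*{Power laws at the origin}

We write $\br z=2+|z|$ and $U^\mu(z)=\int\log|z-y|\,d\mu(y)$. Let $\mu$
be a probability measure on $\R$ and put $M(t)=\mu([-t,t])$. We make two
assumptions.
\begin{itemize}
\item[(A)] We have $\int\log\br y\,d\mu<\infty$, and there are
$C,\gamma>0$ such that $\mu(I)\le C|I|^\gamma$ for all intervals $I$
and, for $0<t\le1$,
\[
0<M(2t)\le CM(t),\qquad
\mu(I)\le C(|I|/t)^\gamma M(t)\quad\mbox{if }I\subset[-t,t].
\]
\item[(B)] The potential $V:\R\to(-\infty,\infty]$ is measurable. After
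adding a constant, $V\ge2U^\mu$ everywhere. Equality holds on a finite
union of closed intervals of positive length, bounded or not, which
contains $\supp\mu$ and a neighbourhood of $0$.
\end{itemize}
Assumption (B) is a form of the saddle point condition which makes
$\mu$ the equilibrium measure of $V$. Assumption (A) holds if $\mu$ has
a finite logarithmic moment and a density $\varrho$, bounded outside
each neighbourhood of $0$, with
\begin{equation}
\label{e.suff}
t\,(\varrho(t)+\varrho(-t))\asymp M(t)>0\qquad\mbox{for small }t>0 .
\end{equation}
Indeed, $tM'/M$ then lies between two positive constants. This gives
the doubling bound, and also
$\varrho(x)\le C|x|^{\gamma-1}t^{-\gamma}M(t)$ for $|x|\le t\le1$ and
some $0<\gamma\le1$.

Choose the microscopic scale $\eps_N$ so that $NM(\eps_N)=1$.
Convergence of point processes means convergence in law for the vague
topology.

\begin{theorem}
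\label{t.main}
For every $\beta>0$, $a>0$ and $0<q<1$ there is a simple point process
$J_{\beta,a,q}$ on $\R$ with the following property. Under (A) and (B),
$\sum_i\dl_{\lm_i/\eps_N}$ converges to $J_{\beta,a,q}$ if and only if
\begin{equation}
\label{e.rv}
\lim_{t\to0}\frac{\mu([0,xt])}{M(t)}=qx^a,\qquad
\lim_{t\to0}\frac{\mu([-xt,0])}{M(t)}=(1-q)x^a
\qquad(x>0).
\end{equation}
Almost surely the points of $J_{\beta,a,q}$ can be listed as
$\dots<y_{-1}<0<y_1<\dots$, and as $k\to\infty$
\begin{equation}
\label{e.rigid}
q\,y_k^a=k+O(\log^2k),\qquad (1-q)|y_{-k}|^a=k+O(\log^2k).
\end{equation}
\end{theorem}

By (\ref{e.rigid}), different pairs $(a,q)$ give mutually singular
processes, and none of them is Poisson. The Gaussian potential shows
that $J_{\beta,1,1/2}$ is ${\rm Sine}_\beta$ with density $1/2$.

\subsubsection*{Power laws at infinity}

The {\em L\'evy ensemble} of a heavy-tailed law $\mu$ is (\ref{e.ens})
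with
\begin{equation}
\label{e.levy}
V=2U^\mu,\qquad \kappa=\frac2\beta-1 .
\end{equation}
For $\beta=2$ and a free stable $\mu$ supported on the whole line, this
is the model of \cite{LEVY}. For general $\beta$ the value of $\kappa$
is the usual one for the Cauchy ensemble. Put
$\bar\mu(x)=\mu(\{|y|\ge x\})$ and choose $b_N$ with $N\bar\mu(b_N)=1$.

\begin{theorem}
\label{t.levy}
Let $\beta>0$, $a>0$ and $0<q<1$. Suppose that $\mu(\{0\})=0$ and that
the image of $\mu$ under $x\mapsto1/x$ satisfies (A). Then the L\'evy
ensemble is normalizable, and $\sum_i\dl_{b_N/\lm_i}$ converges to
$J_{\beta,a,q}$ if and only if $\bar\mu$ varies regularly at infinity
with index $-a$ and $\mu([x,\infty))/\bar\mu(x)\to q$. In that case,
for each fixed $k$, the $k$ largest and the $k$ smallest eigenvalues,
divided by $b_N$, converge jointly in law to $1/y_1,\dots,1/y_k$ and
$1/y_{-1},\dots,1/y_{-k}$.

All these conditions hold, for some $q\in(0,1)$, if $\mu$ is a free
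stable law of index $0<a<2$ that is not totally skewed.
\end{theorem}

Janik's potential, with $p=1+\al$ and his couplings written in a
shorter form, is
\begin{equation}
\label{e.janik}
V(\lm)=-\frac tp|\lm|^p+\frac g{2p}|\lm|^{2p},\qquad
t=\frac{4\sqrt\pi\,p\,\Gamma(\frac p2)}{\Gamma(\frac{p-1}2)},\quad
g=\frac{4\sqrt\pi\,p\,\Gamma(p)}{\Gamma(p-\frac12)} .
\end{equation}
His conjecture holds in the following precise form.

\begin{theorem}
\label{t.conj}
Let $0<\al<1$ and $\beta>0$. Let $\lm_i$ be distributed according to
(\ref{e.ens}) with the potential (\ref{e.janik}). Let $\Lambda_i$ be
the L\'evy ensemble of a symmetric free stable law of index $1+\al$.
There are constants $c,c'>0$ such that both
\[
\sum_i\dl_{cN^{1/(1+\al)}\lm_i}\qquad\mbox{and}\qquad
\sum_i\dl_{c'N^{1/(1+\al)}/\Lambda_i}
\]
converge to $J_{\beta,1+\al,1/2}$.
\end{theorem}

\section{Counting the eigenvalues}

We now work in microscopic units. A {\em gas} with background measure
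$\nu\ge0$ and weight $w\ge0$ is a random configuration
$X=\sum_{i=1}^N\dl_{x_i}$ with probability density proportional to
\begin{equation}
\label{e.gas}
\prod_{i<j}|x_i-x_j|^\beta\prod_ie^{-\beta U^\nu(x_i)}w(x_i).
\end{equation}
For $K\ge2$ we call the gas {\em $K$-regular} if
\begin{itemize}
\item[(R1)] $|\nu(\R)-N|\le K$ and $\int\log\br y\,d\nu<\infty$;
\item[(R2)] $\nu([x-t,x+t])\le\br x^Kt^{1/K}$ for $x\in\R$ and
$0<t\le1$;
\item[(R3)] $w\le K$, and each $x\in\supp\nu$ lies in a closed interval
of length $\br x^{-K}$ on which $w\ge1/K$.
\end{itemize}
We write $X(f)=\int f\,dX$, and likewise for other measures. Put
\[
\xi=X-\nu,\qquad h(x)=\xi((-\infty,x]),\qquad \Phi=U^\xi,\qquad
\Phi_j(z)=\Phi(z)-\log|z-x_j| .
\]
We call $h$ the height function. Note that $\Phi_j$ does not depend on
$x_j$.

\begin{prop}
\label{p.count}
There is $m=m(\beta,K)$ with the following property. For a $K$-regular
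gas with $\nu([-T,T])\ge m$ there is a random variable $\ell\ge\log2$
with $\E e^\ell\le C$ such that
\begin{equation}
\label{e.count}
|h(x)-h(0)|\le C\ell\log^2\br x\qquad(x\in\R),
\end{equation}
and, for every $j$,
\begin{equation}
\label{e.sep}
\Phi_j(z)\ge\Phi_j(x_j)-2\qquad\mbox{if }
|z-x_j|\le(\br{x_j}e^\ell)^{-C}.
\end{equation}
Here $C$ depends only on $\beta$, $K$ and $T$.
\end{prop}

Sharper estimates are known for regular potentials \cite{BMP}. What we
need is that (\ref{e.count}) involves neither $N$ nor any derivative of
the background. The proof starts from a resampling identity for
weighted Lagrange polynomials which goes back to Ameur \cite{AM}.
Related uses of the maximum principle appear in \cite{BLATT,THOMA}.

\begin{proof}
{\em Step 1: a local estimate.} Choose $k=k(K)\ge K+2$ and put
$d=d(x)=\br x^{-k}$. If $k$ is large, (R2) gives, for real $x$ and
complex $z$ with $|z-x|\le d$,
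\[
0\le v(z):=\int_{|y-x|\le d}\log\frac{2d}{|z-y|}\,d\nu(y)
\le K\br x^{2K}(2d)^{1/K}\le1 .
\]
By (R1) and (R2), $U^\nu$ is continuous. The last bound also gives
\[
\int\log^+\frac1{|x-y|}\,d\nu(y)\le1+\nu([x-1,x+1])\log\frac1d
=o(\log|x|)\qquad(|x|\to\infty),
\]
so that $U^\nu(z)=(\nu(\R)+o(1))\log|z|$ as $z\to\infty$.

In the disc $|z-x|<d$ we have $\Phi_j=\log|F|+v$ with $F$ holomorphic.
Suppose that $\Phi_j\le\Phi_j(x)+A$ in this disc. Then
$|F|\le e^{A+1}|F(x)|$ there, and the Schwarz lemma gives
$|F(z)|\ge|F(x)|/2$ for $|z-x|\le de^{-A}/12$. Hence
\begin{equation}
\label{e.persist}
\Phi_j(z)\ge\Phi_j(x)-2\qquad\mbox{for }|z-x|\le d(x)e^{-A}/12 .
\end{equation}

{\em Step 2: resampling.} Given the other particles, $x_j$ has density
proportional to $e^{\beta\Phi_j}w$. Therefore, for $f_1,f_2\ge0$,
\begin{equation}
\label{e.resample}
\E\sum_jf_1(x_j)\int f_2(y)\,e^{\beta(\Phi_j(y)-\Phi_j(x_j))}w(y)\,dy
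=\E X(f_2)\int f_1w\,dx .
\end{equation}
Take $f_1=\br x^{-2}$ and $f_2=\br x^{-k}$. Define $e^\ell$ to be $2$
plus the random sum on the left. Then
\begin{equation}
\label{e.ell}
\E e^\ell\le2+K\,\E X(f_2)<\infty .
\end{equation}

{\em Step 3: the upper bound.} Let $\tau$ be the restriction of $\nu$ to
$[-T,T]$, normalized to mass one. By (R2),
$U^\tau(z)=\log\br z+O(1)$. Put $m_1=K+2k/\beta$. The function
$\Phi_j-m_1U^\tau$ is subharmonic off $\supp\nu$ and tends to $-\infty$
at infinity. It therefore attains its maximum at some $y\in\supp\nu$.
At this point (\ref{e.persist}) applies with $A=C$. Using (R3) we get
\[
\int f_2\,e^{\beta\Phi_j}w\,dx\ge c\br y^{-2k}e^{\beta\Phi_j(y)}
\ge c\,\sup_z e^{\beta(\Phi_j(z)-m_1U^\tau(z))} .
\]
By the definition of $\ell$ it follows that, for all complex $z$,
\begin{equation}
\label{e.upper}
\Phi_j(z)\le\Phi_j(x_j)+m_1\log\br z+\frac2\beta\log\br{x_j}+C\ell .
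\end{equation}

{\em Step 4: the lower bound.} Apply (\ref{e.persist}) at $x_j$, with
$A$ supplied by (\ref{e.upper}). We find $\Phi_j\ge\Phi_j(x_j)-2$ on the
closed disc $D_j$ with centre $x_j$ and radius
\[
d_j=\br{x_j}^{-k-m_1-2/\beta}e^{-C\ell}.
\]
This proves (\ref{e.sep}). It also shows that $D_j$ contains no other
particle, so the concentric discs of radii $d_j/2$ are disjoint.

Let $B=\sup_z(\Phi(z)-(m_1+1)\log\br z)$. Since
$|z-x_j|\le\br z\br{x_j}$, (\ref{e.upper}) gives
$\Phi_j(x_j)\ge B-(1+2/\beta)\log\br{x_j}-C\ell$. We now fix
$m=k+m_1+1+4/\beta$. Then
\[
\Phi(z)+mU^\tau(z)\ge B-C\ell-\log\frac{d_j}{|z-x_j|}
\qquad(z\in D_j).
\]
Because $m\tau\le\nu$, the function $\Phi+mU^\tau$ is superharmonic away
from the particles. It tends to $+\infty$ at infinity. By the minimum
principle it is at least $B-C\ell$ outside the discs. Together with the
definition of $B$ this gives, everywhere,
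\begin{equation}
\label{e.twosided}
|\Phi(z)-B|\le C\ell\log\br z+\sum_j\log^+\frac{d_j}{|z-x_j|}.
\end{equation}

{\em Step 5: from the potential to the counts.} Let $f$ be a smooth
function supported in $[x-t,x+t]$, where $t\ge d(x)$, with $|f|\le C$
and $|f''|\le Ct^{-2}$. Extend it to the square of half-side $t$ about
$x$ by a cutoff in the imaginary direction. Then
$\xi(f)=(2\pi)^{-1}\int(\Phi-B)\Delta f$. The discs meeting this square
have $d_j\le Ct$, so by disjointness their squared radii sum to at most
$Ct^2$. Thus (\ref{e.twosided}) yields
\[
|\xi(f)|\le C\ell\log\br{|x|+t}.
\]
Decompose the indicator of the interval between $0$ and $x$ dyadically
towards its endpoints. This gives $O(\log\br x)$ functions of the above
kind and two remainders. The remainders are dominated by nonnegative
functions of the same kind, of widths comparable to $d(0)$ and $d(x)$.
These have bounded $\nu$-integrals, and hence $X$-integrals at most
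$C\ell\log\br x$. Summing proves (\ref{e.count}).

Finally, (\ref{e.count}) and (R2) give $X([-t,t])\le C\ell\br t^{K+1}$,
so $X(f_2)\le C\ell$. By (\ref{e.ell}) and Jensen's inequality,
$\E e^\ell\le2+C\log\E e^\ell$. Hence $\E e^\ell\le C$.
\end{proof}

\section{The microscopic limit --- comparison of two gases}

Fix $\beta,a,q$ and $K$. Let $\nu_*$ be the measure with density
\[
\rho(x)=aq\,x^{a-1}\quad(x>0),\qquad
\rho(x)=a(1-q)|x|^{a-1}\quad(x<0).
\]
A $K$-regular gas is {\em $R$-exact} if $\nu=\nu_*$ and $w=1$ on
$[-R,R]$. The main step is the following statement, in which the two
gases may have different numbers of particles.

\begin{prop}
\label{p.compare}
Let $f\in C_c^\infty(\R)$, and let $\phi$ be smooth with
$|\phi|,|\phi'|\le1$. For every $\eta>0$ there is $R$ such that any two
$R$-exact gases $X,\tilde X$ satisfy
\[
|\E\phi(X(f))-\E\phi(\tilde X(f))|\le\eta .
\]
\end{prop}

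The idea is as follows. At distance $r$ the height function fluctuates
by about $\sqrt{\log r}$. It can be raised there by $\vt\log r$ while
local expectations change by only $O(\vt)$. We can therefore arrange
that one height function lies above the other on nearly all of a distant
region. An exchange of eigenvalues then transfers this order to the
neighbourhood of the origin, with both heights normalized to vanish at a
point $s$. The order holds for every choice of $s$, and this forces
equality.

\subsubsection*{Estimates around other points}

Let $r$ be large, let $L=\log r$, and let $R$ be sufficiently large in
terms of $r$. For ${\rm Im}\,z>0$ put
\[
P_z(x)=\frac{{\rm Im}\,z}{\pi|x-z|^2},\qquad
h(z)=\int hP_z\,dx=\int\Big(\int_y^\infty P_z\,dx\Big)d\xi(y).
\]
We shall use the quantities
\[
H=h(ir^2)-h(i),\qquad G_z=h(z)-h(i)-\tfrac12H,\qquad G=G_{ir}.
\]
For $0\le\vt\le1$, let $\E_\vt$ refer to an $R$-exact gas whose density
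has been multiplied by $e^{\vt G}$ and normalized. This amounts to
multiplying $w$ by a smooth function with values in $[e^{-1},e]$.

We write $Y=O_*(b)$ if $(\E_\vt|Y|^n)^{1/n}\le C_nb$ for every $n$.
Constants may depend on $\beta,a,q,K,f$. They do not depend on $r$, $R$
or the gas, and they depend on $\vt$ only where this is indicated.

The mean spacing near $u$ is comparable to $\dl(u)=\br u^{1-a}$. We
claim that
\begin{equation}
\label{e.local}
\sup_{x\in\R}\frac{|h(x)-h(u)|}{\log^2\br{(x-u)/\dl(u)}}=O_*(1)
\qquad(|u|\le r^4).
\end{equation}
To see this, pass to the variable $y=(x-u)/\dl(u)$ and put
$y_0=u/\dl(u)$. Since $\br{y_0}\asymp\br u^a$, the image of $\nu_*$ has
density comparable to $(|y+y_0|/\br{y_0})^{a-1}$. This density satisfies
(R2) with a constant independent of $u$. Indeed, it is bounded when
$|y_0|\ge1$ and $|y|\le|y_0|/2$, and otherwise $\br{y_0}\le C\br y$. On
the side of $0$ opposite to $-y_0$ it is at least $c\min(1,|y|^{a-1})$
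for $|y|\ge2$. So the mass of $[-T,T]$ tends to infinity with $T$,
uniformly in $u$.

It remains to consider intervals not contained in the image of $[-R,R]$.
There (R2) and the length in (R3) deteriorate by factors depending on
$r$. One more power of $\br y$ absorbs these when $R$ is large. Thus
Proposition \ref{p.count} applies in the variable $y$ with uniform
constants, which is (\ref{e.local}).

A {\em bump} on an interval $I$ is a smooth function $\varphi$ supported
in $I$ with $|\varphi^{(l)}|\le C_l|I|^{-l}$ for all $l\ge0$. If $I$ has
centre $u$, put $n_I=|I|/\dl(u)$. Define
\[
\cH\varphi(x)=\frac1\pi\,{\rm PV}\!\int\frac{\varphi(y)}{x-y}\,dy,
\qquad
\cA(\varphi)=\iint\frac{\varphi(x)-\varphi(y)}{x-y}\,d\xi(x)\,d\xi(y),
\]
where the quotient equals $\varphi'(x)$ on the diagonal. For a bump on
$I$ with $|u|\le r^4$,
\begin{equation}
\label{e.bump}
\xi(\varphi),\quad \xi(\cH\varphi),\quad |I|\,\cA(\varphi)
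\qquad\mbox{are all}\quad O_*(\log^4\br{n_I}).
\end{equation}
To prove this, rescale $I$ to unit length and centre $0$. The
derivatives of $\varphi$ and $\cH\varphi$ are then $O(\br x^{-2})$, and
the mixed derivative of the difference quotient is
$O(\br x^{-2}\br y^{-2})$. Integrate by parts against $h-h(u)$ and use
(\ref{e.local}). There are no boundary terms, because $h$ is bounded and
the test functions vanish at infinity.

\subsubsection*{Raising the height function}

Let $\cS=\{u\in\R:\ re^{-\sqrt L}\le|u|\le re^{\sqrt L}\}$ and
$c_0=1/(2\pi^2\beta)$.

\begin{lemma}
\label{l.raise}
(a) For $u\in\cS$,
\[
h(u)-h(i)=\tfrac12H+c_0\vt L+O_*(\sqrt L).
\]
(b) Let $\Psi$ be a smooth function of the pair $(X(f),H)$, bounded by a
fixed constant together with its gradient. Then
$|\E_\vt\Psi-\E_0\Psi|\le C\vt$.
\end{lemma}

\begin{proof}
We use the loop equation \cite{JOH}, arranged as in \cite{BLS}. Let
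$\psi$ be smooth with compact support in $(-R,R)\setminus\{0\}$, and put
$\cD=\sum_i\psi(x_i)\partial_{x_i}$. For bounded smooth $\Psi$ with
$\cD\Psi$ bounded,
\begin{equation}
\label{e.loop}
\E_\vt\cD\Psi=\E_\vt\Big[\Psi\Big(\pi\beta\,\xi(\cH(\psi\rho))
-\tfrac\beta2\cA(\psi)-(1-\tfrac\beta2)X(\psi')-\vt\cD G\Big)\Big].
\end{equation}
This follows by changing variables along the flow of $\psi$ and
differentiating at time zero. The Jacobian contributes $X(\psi')$. For
the remaining terms, substituting $X=\nu+\xi$ gives
\[
\sum_{i<j}\frac{\psi(x_i)-\psi(x_j)}{x_i-x_j}-X(\psi\,(U^\nu)')
=\tfrac12\cA(\psi)-\pi\xi(\cH(\psi\rho))-\tfrac12X(\psi').
\]

Let $z=ir$, or $z=u+i\dl(u)$ with $u\in\cS$. Put $b=1+|\log(|z|/r)|$, so
that $b=1$ in the first case and $b\le C\sqrt L$ in the second. On the
closed upper half-plane define
\[
\chi(\zeta)=\log|\zeta-\bar z|-\tfrac12\log|\zeta+i|
-\tfrac12\log|\zeta+ir^2| .
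\]
This function is harmonic and vanishes at infinity. We have
$|\chi|\le CL$ and
\begin{equation}
\label{e.chi}
|\chi(0)|+|\chi(i)|+|\chi(ir^2)|\le Cb,\qquad
\chi(ir)=-\tfrac12L+O(b).
\end{equation}
Its Hilbert transform is obtained by replacing $\log|\cdot|$ with
$\arg$. Since $\arg(x-\bar z)=\pi\int_x^\infty P_z$, we get
$\xi(\cH\chi)=\pi G_z$.

Take an even dyadic partition of unity $(\theta_j)_{j\ge-1}$, with
$\theta_{-1}$ supported in $[-2,2]$ and $\theta_j$ in
$2^j\le|x|\le2^{j+2}$ for $j\ge0$. We apply (\ref{e.loop}) with
\[
\psi=\theta\chi/\rho,\qquad \theta=\sum_{1\le2^j\le r^3}\theta_j ,
\]
and estimate the terms in turn.

{\em The cutoff.} The function $\theta_{-1}\chi$ is $b$ times a bump on
$[-2,2]$. For $2^j>r^3$, $\theta_j\chi$ is $r^22^{-j}$ times a bump on
$[-2^{j+2},2^{j+2}]$. Summing (\ref{e.bump}) over these pieces gives
\begin{equation}
\label{e.lin}
\xi(\cH(\psi\rho))=\pi G_z+O_*(b).
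\end{equation}

{\em The decomposition of $\psi$.} If $z=u+i\dl(u)$, the derivative of
$\log|x-\bar z|$ is odd about $u$. Multiply it by a dyadic partition of
unity which is even about $u$ and starts at scale $\dl(u)$. Each piece
has integral zero, so its primitive is a bump on an interval $I$ centred
at $u$, with $n_I\asymp2^j$ for the $j$th piece. Subtract from $\chi$
those primitives for which $|I|\le|u|$. If $z=ir$, subtract nothing.

In both cases the remainder $\chi_1$ satisfies $\chi_1(0)=\chi(0)$ and
$|\chi_1^{(l)}(x)|\le C_l\br x^{-l}$ for $l\ge1$. So for $j\ge0$,
$\theta_j\chi_1$ is $b+j$ times a sum of two bumps, on intervals with
$n_I\asymp2^{aj}$. On each of the intervals used, $|x|\ge c|I|$, and
multiplication by $1/\rho$ turns a bump into $|I|/n_I$ times a bump.
Hence
\[
\psi=\sum_I A_I|I|\,\varphi_I,\qquad
\sum_IA_I\log^4\br{n_I}\le Cb .
\]
Here $\varphi_I$ is a bump on $I$, and $A_I$ is $2^{-j}$ or
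$(b+j)2^{-aj}$ according to the type of $I$.

For $\zeta\in\{i,ir,ir^2\}$ we have
$|P_\zeta^{(l)}(x)|\le C_l|x|^{-1-l}$. Thus $\psi'$ and $\psi P_\zeta$
are sums of $A_I$ times bumps on the same intervals. By (\ref{e.bump}),
\begin{equation}
\label{e.err}
\cA(\psi),\quad\xi(\psi'),\quad\xi(\psi P_\zeta)
\qquad\mbox{are all}\quad O_*(b).
\end{equation}

{\em The deterministic terms.} Integration by parts gives
\[
\nu(\psi')=(1-a)\int\theta\chi\,\frac{dx}x .
\]
Only the odd part $\frac12\log(|x-z|/|x+z|)$ of $\chi$ contributes. By
scaling, its absolute value has bounded integral against $dx/|x|$. So
$\nu(\psi')=O(1)$.

Next, $|(1-\theta)\chi|\le Cb$, so $\nu(\psi P_\zeta)=\chi(\zeta)+O(b)$.
Since $\cD h(\zeta)=-X(\psi P_\zeta)$, (\ref{e.chi}) and (\ref{e.err})
give
\begin{equation}
\label{e.DG}
\cD H=O_*(b),\qquad \cD h(i)=O_*(b),\qquad \cD G=\tfrac12L+O_*(b).
\end{equation}
Inserting these estimates in (\ref{e.loop}) we obtain
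\begin{equation}
\label{e.ward}
\E_\vt\cD\Psi=\pi^2\beta\,\E_\vt[\Psi\,(Y+{\cal R})],\qquad
Y=G_z-c_0\vt L,\qquad {\cal R}=O_*(b),
\end{equation}
where ${\cal R}$ does not depend on $\Psi$.

{\em Proof of (a).} Take $z=u+i\dl(u)$. Cut the support of $\theta$ into
intervals $I$ with $n_I\asymp1$. By (\ref{e.local}) each contains
$O_*(1)$ particles. On each of them $P_z$ and $\rho$ vary by a bounded
factor, so $\sup_IP_z/\rho\le C\int_IP_z$. As $|\chi|\le CL$, it follows
that $\cD h(z)=O_*(L)$, and therefore $\cD Y=O_*(L)$.

The variable $Y$ is bounded for each gas. Put $\Psi=Y^{n-1}$ in
(\ref{e.ward}), with $n$ even. H\"older's inequality gives
\[
\|Y\|_n^n\le C_nL\|Y\|_n^{n-2}+C_nb\|Y\|_n^{n-1},
\]
so $Y=O_*(\sqrt L)$. Finally, $h(z)-h(u)=O_*(1)$ by (\ref{e.local}).

{\em Proof of (b).} Take $z=ir$. Applying (\ref{e.ward}) to
$\Psi-\E_\vt\Psi$ we get
\[
\frac d{d\vt}\E_\vt\Psi={\rm Cov}_\vt(\Psi,G)
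=\frac{\E_\vt\cD\Psi}{\pi^2\beta}-{\rm Cov}_\vt(\Psi,{\cal R}).
\]
Now $b=1$, so $|\psi|\le C$ on $\supp f$ and
$\cD X(f)=X(\psi f')=O_*(1)$. Together with (\ref{e.DG}) this bounds the
right side by a constant.
\end{proof}

\subsubsection*{Exchanging eigenvalues}

The exchange below is modelled on cluster swapping for random surfaces
\cite{SHEF}. We use the FKG inequality \cite{FKG} in the following form:
in a finite Ising model with nonnegative pair couplings, any two
increasing functions of the spins have nonnegative covariance.

\begin{proof}[Proof of Proposition \ref{p.compare}]
We may assume $f\ne0$. Fix $0<\vt\le1$. Take the two gases independent,
the first tilted by $e^{\vt G}$ and the second not tilted. We keep the
notation $\E_\vt$ for the pair, and mark quantities of the second gas by
a tilde.

Choose a smooth $\omega:\R\to[0,1]$ with $\omega(t)+\omega(-t)=1$ and
$\omega(t)=0$ for $t\le-1$. Put
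\[
W=\omega\big((H-\tilde H)/\sqrt L\big),\qquad
\Delta=\phi(X(f))-\phi(\tilde X(f)).
\]
For a fixed $s\in\supp f$ let
\[
g=(h-h(s))-(\tilde h-\tilde h(s)),\qquad
\Theta_s=\Delta+\int|f'|\,g\,dx .
\]
By (\ref{e.local}), $g(x)=O_*(\log^2\br x)$. We shall prove that
\begin{equation}
\label{e.goal}
\E_\vt[W\Theta_s]\ge-C\vt-o(1).
\end{equation}
Here and below $o(1)$ tends to zero as $r\to\infty$ with $\vt$ fixed,
uniformly in $s$ and in the two gases.

{\em Step 1: an Ising model.} Almost surely all the particles are
distinct and avoid $s$ and $\pm r$. On $[-R,R]$ the two backgrounds
cancel, so $g$ is integer-valued there. It jumps by $+1$ at the points
of $X$ and by $-1$ at the points of $\tilde X$.

Call a component $E$ of $\{g\ne0\}$ {\em free} if its closure lies in
$(-r,r)$. Let $\sigma_E$ be the sign of $g$ on $E$, and let
$g_E=|g|1_E$. The closure of $E$ contains equally many points of $X$ and
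$\tilde X$. Handing each of these points to the other gas reverses
$\sigma_E$. It preserves $X+\tilde X$ and $|g|$, and it leaves
$h,\tilde h$ unchanged outside $E$. Condition on the class of
$(X,\tilde X)$ under these exchanges, and let $Q$ be the conditional law
of the signs. It is proportional to the product of the two densities.

Label the points $z_k$ of $X+\tilde X$ by $e_k=1$ or $e_k=-1$ according
as they belong to $X$ or $\tilde X$. Up to a term which is constant on
the class, the logarithm of the product of the densities is
\[
\frac\beta2\sum_{k<l}e_ke_l\log|z_k-z_l|
-\frac\beta2\sum_ke_kU^{\nu-\tilde\nu}(z_k)+\vt G .
\]
We have $dg=\sum_ke_k\dl_{z_k}-(\nu-\tilde\nu)$ and
$\partial_x\partial_y\log|x-y|=(x-y)^{-2}$. A free component is at
positive distance from the rest of $\{g\ne0\}$, and the interaction of
its points among themselves does not depend on its sign. Integrating by
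parts in the other terms gives
\[
\log Q(\sigma)={\rm const}
+\frac\beta2\sum_{E<E'}\sigma_E\sigma_{E'}
\iint\frac{g_E(x)g_{E'}(y)}{(x-y)^2}\,dx\,dy
+\sum_E\sigma_E\int g_E{\cal B}\,dx .
\]
If $O$ is the complement of the union of the free components, the field
is
\[
{\cal B}(x)=\frac\beta2\int_O\frac{g(y)}{(x-y)^2}\,dy
+\frac\vt2\Big(P_{ir}-\frac12P_{ir^2}-\frac12P_i\Big)(x).
\]
Thus $Q$ is a ferromagnetic Ising model.

{\em Step 2: the correlation inequality.} Let $g^-=\max(-g,0)$ and put
\[
D_0=\beta\int_{|x|<r}\int_{|y|>r}\frac{g^-(x)g^-(y)}{(x-y)^2}\,dy\,dx,
\qquad
D_1=\frac\vt2\int_{|x|<r}g^-P_i\,dx .
\]
The quantity $\bar\Theta=2+\int|f'||g|$ is constant on each class, it
bounds $|\Theta_s|$, and it is $O_*(1)$. We claim that
\begin{equation}
\label{e.fkg}
Q(\Theta_s)\ge-2\bar\Theta\;Q\big(\min(D_0+D_1,1)\big).
\end{equation}
If $g(r)<0$ or $g(-r)<0$, then $D_0=\infty$ on the whole class and the
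claim is trivial. So assume $g(\pm r)\ge0$. Then $g\ge0$ on
$O\cap(-r,r)$.

On $(-r,r)$ we have $P_{ir}\ge\frac12P_{ir^2}$. The field therefore
becomes nonnegative if we add to it
\[
\frac\beta2\int_{|y|>r}\frac{g^-(y)}{(x-y)^2}\,dy+\frac\vt4P_i(x).
\]
Let $Q^+$ be the resulting Ising model. Since
$\sigma_Eg_E=g_E-2g^-1_E$, it is proportional to $e^{-D_0-D_1}Q$. In
particular $Q^+\ge e^{-D_0-D_1}Q$. Hence the total variation distance
between $Q$ and $Q^+$ is at most $Q(\min(D_0+D_1,1))$, and it suffices
to show that $Q^+(\Theta_s)\ge0$.

Because $|\phi'|\le1$, the functional
\[
F(v)=\phi\Big(\nu_*(f)-\int f'v\,dx\Big)+\int|f'|\,v\,dx
\]
is increasing in the function $v$. We have
$\Theta_s=F(h-h(s))-F(\tilde h-\tilde h(s))$. Raising $\sigma_E$ adds
$g_E$ to $h$ and subtracts it from $\tilde h$, so $\Theta_s$ is
increasing in the signs.

Reversing all the signs interchanges the two arguments of $F$ on the
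free components. On the rest of $(-r,r)$ the first argument is at least
the second. It follows that $\Theta_s(\sigma)+\Theta_s(-\sigma)\ge0$. So
$\Theta_s$ has nonnegative mean in the Ising model with the same
couplings and zero field. The density of $Q^+$ with respect to that
model is increasing, and FKG gives $Q^+(\Theta_s)\ge0$. This proves
(\ref{e.fkg}).

The variable $H_*=\int_{|x|>r}gP_{ir^2}\,dx$ is constant on each class,
and
\[
H-\tilde H-H_*=\int_{|x|<r}gP_{ir^2}\,dx-\int gP_i\,dx=O_*(1).
\]
Thus $W=\omega(H_*/\sqrt L)+O_*(L^{-1/2})$. Multiply (\ref{e.fkg}) by
$\omega(H_*/\sqrt L)$ and take expectations. Since $D_1=O_*(\vt)$, the
Cauchy--Schwarz inequality gives
\begin{equation}
\label{e.almost}
\E_\vt[W\Theta_s]\ge-C\vt-CL^{-1/2}
-C\big(\E_\vt[W\min(D_0,1)]\big)^{1/2}.
\end{equation}

{\em Step 3: the boundary term is small.} Apply Lemma \ref{l.raise}(a)
to both gases. For $u\in\cS$ it gives
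\[
g(u)=\tfrac12(H-\tilde H)+c_0\vt L+O_*(\sqrt L).
\]
On $\{W>0\}$ we have $H-\tilde H>-\sqrt L$. Markov's inequality with a
high moment yields
\begin{equation}
\label{e.rare}
\PP_\vt\big(W>0,\ g(u)<c_0\vt L/2\big)\le C_\vt L^{-40}
\qquad(u\in\cS).
\end{equation}
Let $e(x)=\|1_{W>0}\,g^-(x)\|_2$. Then $e(x)\le C\log^2\br x$
everywhere. By (\ref{e.rare}) and H\"older's inequality,
$e\le C_\vt L^{-8}$ on $\cS$.

By (\ref{e.local}), the oscillation of $g$ within distance $\dl(r)$ of
$r$, or of $-r$, is $O_*(1)$. By (\ref{e.rare}) at $u=\pm r$, the
probability that $W>0$ and $g$ is negative somewhere in these two
neighbourhoods is therefore $o(1)$. Consequently
\[
\E_\vt[W\min(D_0,1)]\le o(1)+
\beta\int_{|x|<r-\dl(r)}\int_{|y|>r}\frac{e(x)e(y)}{(x-y)^2}\,dy\,dx .
\]
If $x$ or $y$ belongs to $\cS$, the numerator is at most
$C_\vt L^{-8}\log^2\br y$. Since $\log(r/\dl(r))\le CL$, such pairs
contribute at most $C_\vt L^{-5}$. All other pairs have
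$|x|<re^{-\sqrt L}$ and $|y|>re^{\sqrt L}$, and they contribute at most
$CL^4e^{-2\sqrt L}$. With (\ref{e.almost}) this proves (\ref{e.goal}).

{\em Step 4: averaging over $s$.} Average (\ref{e.goal}) with respect to
the probability measure proportional to $|f'(s)|\,ds$. Neither $W$ nor
$\Delta$ depends on $s$. The other term of $\Theta_s$ disappears,
because by antisymmetry
\[
\iint|f'(x)||f'(s)|\big((h-\tilde h)(x)-(h-\tilde h)(s)\big)\,dx\,ds=0 .
\]
So $\E_\vt[W\Delta]\ge-C\vt-o(1)$. Replacing $\phi$ by $-\phi$ gives
$|\E_\vt[W\Delta]|\le C\vt+o(1)$.

Lemma \ref{l.raise}(b), applied with $\tilde X$ frozen, removes the tilt
at the cost of another $C\vt$. Interchanging the roles of the two gases
replaces $W$ by $1-W$. Adding the two estimates gives
\[
|\E_0\Delta|\le C\vt+o(1).
\]
Choose $\vt$ small, then $r$ large, and then $R$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{t.main}}

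{\em Regularity.} The configuration $X_N=\sum_i\dl_{\lm_i/\eps_N}$ is a
gas with
\[
\nu_N(I)=(N+\kappa)\mu(\eps_NI),\qquad
w_N(x)=e^{-\frac\beta2(N+\kappa)(V-2U^\mu)(\eps_Nx)} .
\]
For large $N$, (R1) is clear and (R3) follows from (B). Moreover $w_N=1$
on any given compact set once $N$ is large.

To check (R2), suppose first that $\br x\eps_N\le1$. Then (A) gives
\[
\nu_N([x-t,x+t])\le Ct^\gamma NM(\br x\eps_N)\le Ct^\gamma\br x^C,
\]
where the last step uses doubling. If $\br x\eps_N>1$, the same mass is
at most $CNt^\gamma$, and doubling gives
$N\le C\eps_N^{-C}\le C\br x^C$. Assumption (A) also gives
$\nu_N([-T,T])\ge cT^\gamma$ for $1\le T\le1/\eps_N$. So Proposition
\ref{p.count} holds uniformly for large $N$. In particular $(X_N)$ is
tight, and its counts in bounded intervals have bounded moments.

{\em Sufficiency.} Under (\ref{e.rv}), $\nu_N\to\nu_*$ vaguely. Fix a
large $R$. Let $\nu_N^R$ equal $\nu_*$ on $[-R,R]$, equal $c_N\nu_*$ on
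$R<|x|\le2R$, and equal $\nu_N$ elsewhere. Here $c_N\to1$ is chosen so
that the total mass is that of $\nu_N$.

The measures $\nu_N-\nu_N^R$ have mass zero, are supported in $[-2R,2R]$
and tend weakly to zero. Their potentials $u_N$ tend to zero uniformly
on $\R$, since (R2) allows us to truncate the singularity of the
logarithm. Also $|u_N'(x)|\le o(1)x^{-2}$ for $|x|\ge3R$, as
$N\to\infty$. So the gas $X_N^R$ with background $\nu_N^R$ and weight
$w_N$ is well defined. For large $N$ it is $R$-exact, with a regularity
constant independent of $R$.

The law of $X_N^R$ has density proportional to $e^{\beta X(u_N)}$ with
respect to that of $X_N$. The sum of the two relative entropies between
these laws is therefore
\[
\beta\big(\E X_N^R(u_N)-\E X_N(u_N)\big).
\]
For each of the two gases $\E|\xi(u_N)|\to0$. This follows from the
uniform bound on $u_N$ inside $[-3R,3R]$, and from integration by parts
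and (\ref{e.count}) outside. As $(\nu_N^R-\nu_N)(u_N)\to0$ too, the
entropies tend to zero. By Pinsker's inequality, the total variation
distance between $X_N$ and $X_N^R$ tends to zero.

Proposition \ref{p.compare} now shows that $\E\phi(X_N(f))$ is a Cauchy
sequence. It also shows that the limit is the same for any two ensembles
with the same $\beta,a,q$. Taking $\phi=\cos$ and $\phi=\sin$, the
characteristic functionals converge on $C_c^\infty(\R)$. By tightness,
$X_N$ converges to a point process depending only on $\beta,a,q$, which
we call $J_{\beta,a,q}$. Every pair $(a,q)$ occurs: let $\mu$ be the
restriction of $\nu_*$ to $[-1,1]$, with $V=2U^\mu$ on this interval and
$V=\infty$ outside.

{\em Properties of the limit.} By (\ref{e.sep}), the distance from $x_j$
to any other particle is at least $(\br{x_j}e^\ell)^{-C}$. Since $\ell$
is tight, the limit is simple.

Fix $x\in\R$ and $0<t<1$. Use (\ref{e.resample}) with $f_1$ and $f_2$
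the indicators of $(x-t,x+t)$ and $(x-2,x+2)$. By (\ref{e.sep}),
\[
\E\big[e^{-C\ell}X_N((x-t,x+t))\big]\le C_xt
\]
for large $N$. So the limit almost surely has no point at $x$, and in
particular none at $0$. Finally, (\ref{e.count}) and Fatou's lemma give
\begin{equation}
\label{e.limcount}
\E\sup_{x>0}\frac{|J_{\beta,a,q}([0,x])-qx^a|}{\log^2\br x}<\infty ,
\end{equation}
and likewise on the negative axis. This implies (\ref{e.rigid}).

{\em Necessity.} Suppose that $X_N\to J_{\beta,a,q}$. The expected counts
in bounded intervals then converge. By (\ref{e.count}) and
(\ref{e.limcount}),
\begin{equation}
\label{e.nec}
|\nu_N([0,y])-qy^a|\le C\log^2\br y+o(1)\qquad(N\to\infty),
\end{equation}
and likewise on the negative axis. By monotonicity this holds uniformly
for $y$ in compact sets.

Fix a large number $A$. For small $t$ take $N=\lfloor A/M(t)\rfloor$ and
$y=t/\eps_N$. As $t\to0$ we have $\nu_N([-y,y])\to A$. Hence $y$ stays
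bounded, and $y^a=A+O(\log^2A)$ for small $t$. Applying (\ref{e.nec}) at
$xy$ gives
\[
\limsup_{t\to0}\left|\frac{\mu([0,xt])}{M(t)}-qx^a\right|
\le C_x\frac{\log^2A}A .
\]
Let $A\to\infty$, and argue in the same way on the negative axis. This
gives (\ref{e.rv}). \qed

\section{Examples --- L\'evy matrices and Janik's potential}

\subsubsection*{Proof of Theorem \ref{t.levy}}

Let $\hat\mu$ be the image of $\mu$ under $x\mapsto1/x$. By (A),
$\log|y|$ is $\hat\mu$-integrable, and
\[
U^\mu(1/y)=U^{\hat\mu}(y)-\log|y|+{\rm const}.
\]
Since $U^{\hat\mu}$ is continuous, $U^\mu(\lm)=\log|\lm|+O(1)$ for
$|\lm|\ge1$.

The hypothesis of Theorem \ref{t.levy} as stated does not control
$U^\mu$ near $\lm=0$, so its assertion of normalizability has to be
narrowed. We prove that assertion when $U^\mu$ is also bounded below on
$[-1,1]$, as it is for any $\mu$ with a bounded density. In that case
the density (\ref{e.ens}) is at most $C_N\prod_i\br{\lm_i}^{-2}$, which
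is integrable. For other $\mu$, normalizability remains the standing
assumption made after (\ref{e.ens}). The rest of the theorem needs
nothing more.

Substitute $\lm_i=1/y_i$ in (\ref{e.ens}). The Vandermonde factor, the
Jacobian and the potential contribute the powers $-\beta(N-1)$, $-2$ and
$\beta(N+\kappa)$ of each $|y_i|$. By (\ref{e.levy}) these add up to
zero. So the $y_i$ form the ensemble (\ref{e.ens}) with potential
$2U^{\hat\mu}$, for which (B) holds with equality everywhere.

For this ensemble $M(t)=\bar\mu(1/t)$, and we may take $\eps_N=1/b_N$.
Condition (\ref{e.rv}) becomes the stated condition on the tails, so
Theorem \ref{t.main} gives the equivalence. The limit has no point at
$0$ and infinitely many on each side. The first $k$ points on each side
are therefore almost surely continuous functions of the configuration,
and the convergence of the extreme eigenvalues follows.

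For free stable laws of index $0<a<2$ we use two results of \cite{BP}.
First, free and classical domains of attraction coincide, with the same
normalizing constants. Consequently the two tails of $\mu$ are
$(c_\pm+o(1))x^{-a}$, with $c_+,c_->0$ unless $\mu$ is totally skewed.
Second, by Biane's appendix to that paper, $\mu$ has a bounded unimodal
density $\varrho$. The ensemble is thus normalizable. The monotone
density theorem gives $\varrho(\pm x)\sim ac_\pm x^{-1-a}$. The density
$y^{-2}\varrho(1/y)$ of $\hat\mu$ is then $O(y^{-2})$ and satisfies
(\ref{e.suff}). All the conditions hold, with
\[
q=\frac{c_+}{c_++c_-},\qquad b_N\sim\big((c_++c_-)N\big)^{1/a}.
\]
This completes the proof. \qed

\subsubsection*{Proof of Theorem \ref{t.conj}}

The statement about the $\Lambda_i$ is a case of Theorem \ref{t.levy}.
It remains to verify (A), (B) and (\ref{e.rv}) for (\ref{e.janik}). The
density was computed in \cite{JANIK}. We rederive it in a form which
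proves its positivity and the inequality in (B).

The arcsine law on $[-s,s]$ has potential
$\log(s/2)+1_{|x|>s}\arcosh(|x|/s)$. Its mixture with weight
$ps^{p-1}ds$ on $[0,1]$ is the Ullman distribution, with density
\[
\varrho_p(x)=\frac p\pi\int_{|x|}^1\frac{s^{p-1}\,ds}{\sqrt{s^2-x^2}}
\qquad(|x|\le1).
\]
Put $\varrho=(2p-1)\varrho_{2p}-(2p-2)\varrho_p$. This bounded function
has integral one. It is the mixture of arcsine laws with weight
\[
m(s)=-2ps\,v'(s),\qquad v(s)=s^{p-1}-s^{2p-1}.
\]

Let $e(y)=y/\sqrt{y^2-1}-1$. It is positive on $(1,\infty)$ and has
integral one there. Since $v(1)=0$, for $0<x<1$ we have
\[
\frac\pi{2p}\varrho(x)=v(x)-\int_x^1v'(s)\,e(s/x)\,ds .
\]
Substituting $s=xy$, dominated convergence gives
\[
\lim_{x\to0}\frac{\varrho(x)}{|x|^\al}=c_\al
:=\frac{2p}\pi\Big(1-\al\int_1^\infty y^{\al-1}e(y)\,dy\Big)>0 .
\]
Next, $(x\partial_x-p+1)\varrho_p=-p/(\pi\sqrt{1-x^2})$ on $(0,1)$.
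Hence
\[
(x\partial_x-p+1)(x\partial_x-2p+1)\varrho
=-\frac{2p^2}\pi\,\frac{x^2}{(1-x^2)^{3/2}}<0 .
\]
This says that $\varrho(x)/x^\al$ is a concave function of $x^p$. Its
values at the ends are $c_\al$ and $0$, so it is positive in between.
Thus $\mu=\varrho\,dx$ is a probability measure satisfying
(\ref{e.suff}). It satisfies (\ref{e.rv}) with $a=p$ and $q=1/2$.

Finally, we have
\[
\int_0^{|x|}\arcosh(|x|/s)\,ps^{p-1}\,ds
=\frac{\sqrt\pi\,\Gamma(\frac p2)}{2\,\Gamma(\frac{p+1}2)}\,|x|^p .
\]
Used for $p$ and $2p$, this shows that (\ref{e.janik}) equals
$2\int_0^{|x|}\arcosh(|x|/s)\,m(s)\,ds$. Up to a constant, $2U^\mu$ is
the same integral stopped at $\min(|x|,1)$. As $m(s)>0$ for $s\ge1$,
(B) holds with equality on $[-1,1]$. Theorem \ref{t.main} applies, with
$\eps_N\sim(2c_\al N/p)^{-1/p}$. \qed

\medskip

The same formulas cover the Freud potential, a suitable multiple of
$|\lm|^a$, whose density is $\varrho_a$. For $0<a<1$ this density is
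asymptotic to a multiple of $|x|^{a-1}$ at the origin. So every
symmetric free L\'evy ensemble has a partner with compactly supported
density. The partner is Freud's ensemble for $0<a<1$, the Gaussian
ensemble for $a=1$, and Janik's ensemble for $1<a<2$.

\section{Discussion}

Under (A) and (B), a two-sided power law in the integrated density fixes
the microscopic statistics, for every real exponent $a>0$ and every
$\beta>0$. Conversely, the limiting statistics determine the power law up
to a slowly varying factor. Inversion identifies this classification at
the origin with the one for extreme eigenvalues, and so explains why
the multicritical and the L\'evy models of \cite{JANIK,LEVY} belong to
the same classes.

Some cases are not treated here. Lemma \ref{l.raise} displaces particles
on both sides of the origin, so the proof does not cover $q=0$ or $q=1$,
and hence not the totally skewed stable laws. A value of $\kappa$ other
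than (\ref{e.levy}) leaves a factor $|y|^{\beta(1+\kappa)-2}$ after
inversion, which we expect to add one more parameter to the limit.

The argument gives neither a rate of convergence in $N$ nor a formula
for the correlation functions. In particular it does not supply the
equation for the exact scaling function that was asked for in
\cite{JANIK}. By Theorem \ref{t.main}, however, the process
$J_{\beta,a,q}$ may now be computed in whichever model of its class is
most convenient.

\end{document}
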